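# Convergence, divergence and undecidability for the constrained version of Jäger's learning algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We examine how far the convergence theory of Jäger's learning algorithm for maximum entropy grammars extends to the constrained variant of Fischer (2005), which cancels every update that would make a weight non-positive. Let the gain be constant and the chain of rankings irreducible. If the generator is finite and every candidate occurs in the data with positive probability, we prove convergence to a stationary distribution for every gain.

Neither of these two hypotheses can be dropped. In particular, we give a generator with three constraints and three inputs, one of them with an infinite candidate set, on which a weight tends to infinity almost surely. This happens for every constant gain and every initial ranking, whenever the data come from a maximum entropy grammar with positive weights. For such data, and generators with a single infinite candidate set, convergence is undecidable. It is $\Sigma^0_2$-complete, even for a fixed number of constraints and inputs.

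## Notation

| | |
|---|---|
| $\Vert x\Vert$, $\lvert x\rvert$ | Euclidean norm and $\ell^1$-norm |
| $x\le x'$ | componentwise order |
| $a^+$, $a^-$ | positive and negative part |
| $e_l$ | unit vector of coordinate $l$ |
| $C$, $\delta$ | positive constants, which may change from line to line and may depend on generator, data, gain and grid, but not on the state |
| $f\asymp g$ | $\delta g\le f\le Cg$ |
| $\Delta V(x)$ | the drift $\mathrm E_xV(X_1)-V(x)$ |

## Introduction

This work concerns the long-run behaviour of a learner whose constraint weights must stay positive.

A maximum entropy grammar (Goldwater and Johnson, 2003) gives each output candidate a probability that decreases exponentially in its weighted number of constraint violations. The learner of Jäger (2003) hears an input with an output, produces an output of its own, and shifts the weights by a multiple of the difference between the two violation vectors. For finite candidate sets, and under regularity and moment conditions, Fischer (2005) proved that the weights converge to stochastic equilibrium.

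An infinite candidate set cannot be normalized for all real weights. In his section 3.2.2, Fischer therefore modifies the algorithm so that an update is cancelled if it would leave the admissible part of the positive orthant. He states no theorem about this *constrained algorithm*, but expects his equilibrium results to carry over with little effort. We find that the situation is as follows, for constant gain and irreducible chains.

1. For a finite generator and data of full support, the constrained algorithm converges to equilibrium for every gain (theorem 2.1).
2. Without full support it can be transient, although the generator is finite and the target ranking is positive (proposition 2.1).
3. With one infinite candidate set it can diverge almost surely, even on data produced by a grammar with positive weights (theorem 2.2).
4. In the setting of item 3, recurrence is $\Pi^0_2$-complete and convergence is $\Sigma^0_2$-complete (theorem 2.4). Hence no effectively enumerable list of checkable sufficient conditions covers all convergent cases.

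Later work on gradual learning of weights has concentrated on the perceptron. Boersma and Pater (2016) prove convergence for Harmonic Grammar on non-varying data. Magri (2015) shows that the perceptron's guarantees survive when each weight is truncated at zero. We know of no previous analysis of Fischer's rule.

The closest mathematical work lies elsewhere. Cappelletti and Cuniberti (2026) and Peng et al. (2026) proved positive recurrence of weakly reversible reaction networks. Their theorems concern polynomial rates and do not apply to our chain, but our proof of theorem 2.1 adapts the method of Cappelletti and Cuniberti.

Gamarnik (2002) showed that stability is undecidable for walks in an orthant whose transitions can be prescribed freely on each face. Danos and Oury (2010) proved undecidability of equilibrium for reversible rewriting systems. Finkel et al. (2023) proved undecidability results for Petri nets with polynomial weights. As they do, we use a fallible simulation with state-dependent probabilities and a cleaning stage. The levels $\Pi^0_2$ and $\Sigma^0_2$ are those found for termination of probabilistic programs by Kaminski et al. (2019).

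In our setting the transition probabilities cannot be chosen freely. Proposed steps are stochastic gradients of a convex likelihood, the model is correctly specified, and every step can be undone. The main task is to obtain directed motion nevertheless. We do so by rectifying the noise of the infinite candidate set, in the spirit of a forced ratchet (Magnasco, 1993).

Chapter 1 describes the algorithm and provides two estimates. Chapter 2 contains the main results, and chapter 3 discusses them. A construction from computability theory is deferred to appendix A.

# Chapter 1. Maximum entropy learning with positive weights

Section 1.1 fixes the grammars and data, and section 1.2 the Markov chain to be studied. Section 1.3 collects the estimates needed for an infinite candidate set.

## 1.1 Tableaux and data

There are $N$ constraints and finitely many inputs. We identify a candidate with its vector of violations. The ranking $r$ gives candidate $o$ of input $i$ the probability

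$$p_r(o|i)=\frac{e^{-\langle r,o\rangle}}{\sum_{\tilde o\in O_i}e^{-\langle r,\tilde o\rangle}}.$$

Translating all candidates of an input by one vector affects neither $p_r$ nor the algorithm. We may therefore write finite candidate sets with negative entries. The *pair* $z$ is an input with candidates $0$ and $z$.

The only infinite candidate set we use is $\{ke_y\mid k\in\mathbb N_0\}$, where $y$ is a distinguished coordinate. One may think of inserting $k$ segments, each of which violates one faithfulness constraint, so we call this the *epenthesis input*. A *tableau* is a generator with at most one epenthesis input and otherwise finite candidate sets. For a tableau, every ranking in $(0,\infty)^N$ is admissible.

The data are independent samples from a distribution $p_{emp}$ under which each input has positive probability. They have *full support* if every candidate has positive probability. They are *Gibbs data* if $p_{emp}(o|i)=p_{r^*}(o|i)$ for some $r^*\in(0,\infty)^N$. Gibbs data have full support and finite entropy, and $r^*$ is a maximum entropy ranking for them.

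## 1.2 The constrained algorithm

At step $n$ the learner observes $(i,o)$, draws $o'$ from $p_{R_n}(.|i)$, and forms $Z_n=o'-o$. With gain $\eta>0$, Fischer's rule (3.3) reads

$$R_{n+1}=\begin{cases}R_n+\eta Z_n&\text{if }R_n+\eta Z_n\in(0,\infty)^N,\\ R_n&\text{otherwise.}\end{cases}\tag{1.1}$$

Write $R_n=\eta(X_n+\theta)$ with $X_n\in\mathbb N_0^N$. The offset $\theta\in(0,1]^N$ is determined by $R_0$ and specifies the grid.

A *move* is a triple $(i,o,o')$, which we denote by its vector $z=o'-o$. It is *enabled* at the state $x$ if $x+z\ge0$. The chain $(X_n)$ executes a proposed move exactly when it is enabled. Exchanging $o$ and $o'$ gives the reverse move $-z$.

For data of full support, a move of an input with finitely many candidates is proposed at $x$ with probability

$$\asymp e^{-\eta b_z(x)},\qquad b_z(x):=\max_{\tilde o\in O_i}\langle x,o'-\tilde o\rangle.\tag{1.2}$$

The *barrier* $b_z$ is Lipschitz and positively homogeneous. It satisfies $b_z(x)-b_{-z}(x)=\langle x,z\rangle$. Also $b_z(x)\ge\langle x,z\rangle^+$, with equality for the two non-zero moves of a pair.

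The chain is aperiodic, because $o'=o$ has positive probability. Suppose it is irreducible. If it is positive recurrent, it converges in total variation to its stationary distribution, and we say that the algorithm *converges*. Otherwise $\mathrm P(R_n\in B)\to0$ for every bounded set $B$.

We use two standard criteria (Brémaud, 1999: ch. 5). An irreducible chain is positive recurrent if some finite non-empty set has finite mean return time from each of its states. This holds, in particular, if some $V\ge0$ has finite drift everywhere and $\Delta V\le-1$ outside a finite set (Foster's criterion).

We also use the following consequence of optional stopping. If $V,\varphi,\psi\ge0$ and $\Delta V\le\varphi-\psi$ before a stopping time $\tau$, then

$$\mathrm E_x\big[V(X_\tau);\tau<\infty\big]+\mathrm E_x\sum_{n<\tau}\psi(X_n)\le V(x)+\mathrm E_x\sum_{n<\tau}\varphi(X_n).\tag{1.3}$$

## 1.3 Two estimates for Gibbs data

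In this section the data are Gibbs data. We write $y$ also for the value of the distinguished coordinate of $x$. The epenthesis input proposes $(k'-k)e_y$, where $k$ and $k'$ are independent and

$$\mathrm P(k\ge j)=e^{-r^*_yj},\qquad \mathrm P(k'\ge j)=e^{-\eta(y+\theta_y)j}.$$

Their second moments are bounded, and $\mathrm Ek'\le 1/(\eta(y+\theta_y))$. The move $-e_y$ is proposed with probability at least $\delta$. Moreover,

$$\text{from }y=0\text{, a jump to }y=j\text{ has probability at least }\delta e^{-\eta j}.\tag{1.4}$$

**Lemma 1.1.** *In every state,*
$$\mathrm E_x\|X_1\|^2-\|x\|^2\le C-2\,\mathrm E_x\big[\langle x,Z_0\rangle^-;\ x+Z_0\ge0\big].$$

*Proof.* An executed move changes $\|x\|^2$ by $2\langle x,z\rangle+\|z\|^2$, and $\mathrm E_x\|Z_0\|^2\le C$. It remains to bound $\mathrm E_x\langle x,Z_0\rangle^+$. For finite candidate sets use (1.2) and $ae^{-\eta a}\le1/\eta$. The epenthesis input contributes at most $y\,\mathrm Ek'\le1/\eta$. □

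**Lemma 1.2.** *Let the set of states $\mathcal A$ and the function $g\colon\mathcal A\to[0,\infty)$ be invariant under changes of $y$. Let $\tau$ be the exit time from $\mathcal A$, let $\varepsilon\in(0,1]$ and $y^*\in(0,\infty]$. Suppose that*

*(H1) every move from $\mathcal A$ to $\mathcal A$, other than an epenthesis move, preserves $y+g$,*

*(H2) $\mathrm P_x(\tau\le4)\ge\varepsilon$ for all $x\in\mathcal A$ with $y=0$ or $y+g\ge y^*$.*

*Then $\mathrm E_x\tau\le C\big(\min\{y+g,y^*\}+1/\varepsilon\big)$ on $\mathcal A$, where $C$ does not depend on $\mathcal A,g,\varepsilon,y^*$.*

*Proof.* The mean change of $y$ due to epenthesis moves is at most $C/(y+1)-\delta\mathbf 1_{\{y\ge1\}}$. It is thus bounded above, and there is $y_0$ such that it is at most $-\delta$ for $y>y_0$.

Put $V=\min\{y+g,y^*\}$ on $\mathcal A$ and $V=0$ elsewhere. Let $F$ be the part of $\mathcal A$ where $y\le y_0$ or $y+g\ge y^*$. By (H1), $\Delta V\le C\mathbf 1_F-\delta$ on $\mathcal A$.

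From $y\le y_0$, one step leads to $y=0$ with probability at least $\delta$. So from each state of $F$ the chain leaves $\mathcal A$ within five steps with probability at least $\delta\varepsilon$. The mean number of visits to $F$ before $\tau$ is therefore at most $5/(\delta\varepsilon)$. Now apply (1.3). □

# Chapter 2. Convergence and divergence of the constrained algorithm

Section 2.1 proves convergence for finite tableaux and data of full support. Sections 2.2 and 2.3 remove one hypothesis each. In section 2.4 the mechanism of section 2.3 is used to run programs.

## 2.1 Finite tableaux and full support

**Theorem 2.1.** *Suppose that*

*(H1) the tableau is finite,*

*(H2) the data have full support,*

*(H3) the chain $(X_n)$ is irreducible.*

*Then the constrained algorithm converges, for every gain and every grid.*

Fischer's Lyapunov function does not serve here, because on a face of the orthant every move that would decrease it may be cancelled. We follow the plan of Cappelletti and Cuniberti (2026): define a height for each direction, add a bounded correction, and sum over finitely many directions. The height and lemma 2.1 are adapted from their section 4.

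### 2.1.1 Heights and ranks

Fix a unit vector $w\ge0$. A *step* $(x,z)$ is a move $z$ enabled at $x$. Its *level* is $\langle w,x\rangle+b_z(w)$. The reverse step has the same level.

For each $j$ with $w_j>0$ choose a path of steps from $e_j$ to $0$. Let $\beta>0$ exceed all levels on these paths. The *entries* of a path with endpoint $x'$ are the levels of its steps, followed by $\langle w,x'\rangle+\beta$.

The *height* $H(x)$ is the minimum of the largest entry over all paths from $x$, including the empty path. The minimum exists, because only finitely many possible entries lie below any bound. Put

$$s(x):=H(x)-\langle w,x\rangle\in[0,\beta].$$

Paths can be translated by non-negative vectors, so $s$ is non-increasing. Translating the chosen paths shows that $s(x)<\beta$ whenever $\langle w,x\rangle>0$.

The *order* of a step $(x,z)$ is $H(x)$ minus its level, that is $s(x)-b_z(w)$. Each of $H(x)$ and $H(x+z)$ is at most the maximum of the other and the level. Hence a step of non-negative order does not increase $H$, and a step of positive order preserves it.

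**Lemma 2.1.** *The function $s$ takes finitely many values.*

*Proof.* By Dickson's lemma, every infinite sequence of states has an infinite non-decreasing subsequence. So there is no infinite strictly increasing sequence of values of $s$. Consequently there is $\gamma>0$ such that $s$ avoids $(c-\gamma,c)$ whenever $c$ is $\beta$ or one of the numbers $b_z(w)$.

Suppose $s$ takes infinitely many values. Then there are $x_1\le x_2\le\dots$ with $s(x_k)$ strictly decreasing. After discarding initial terms, $s(x_1)-s(x_k)<\gamma$ for all $k$.

Translate a fixed optimal path from $x_1$ so that it starts at $x_k$. All its entries are less than $H(x_k)+\gamma$, and at least one is $\ge H(x_k)$. Consider the first such entry. The steps before it have positive order, so it belongs to a state $x'$ with $H(x')=H(x_k)$. It exceeds $H(x_k)$ by $c-s(x')\in[0,\gamma)$ for one of the above numbers $c$, hence by zero.

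Thus $s(x_k)+\langle w,x_1\rangle$ is an entry of the original path for every $k$. That path has only finitely many entries, a contradiction. □

By lemma 2.1 we can fix $\gamma>0$ such that every negative order is at most $-\gamma$, and every step that lowers $H$ lowers it by at least $\gamma$. Call a step of non-negative order *flat* if it preserves $H$ and *descending* otherwise. The reverse of a flat step is flat and has the same order.

Let $\Gamma=\{H>\beta\}$, and let $U_0$ be the set of states of $\Gamma$ that have a descending step. From every $x\in\Gamma$, flat steps lead to $U_0$. To see this, follow an optimal path. Its levels are at most $H(x)$, and its endpoint $x'$ has smaller height than $x$. Indeed, either $\langle w,x'\rangle=0$ and $H(x')\le\beta$, or $H(x')<\langle w,x'\rangle+\beta\le H(x)$.

As long as $U_{k-1}\ne\Gamma$, let $a_k$ be the largest order of a flat step from $\Gamma\setminus U_{k-1}$ into $U_{k-1}$. Form $U_k$ by adding to $U_{k-1}$ the starting points of all such steps of order $a_k$.

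This procedure terminates. Write $x\preceq x'$ if $x\le x'$ and $s(x)=s(x')$. In that case a step $(x,z)$ and its translate $(x',z)$ have the same order, and $s(x'+z)\le s(x+z)$. So a descending step translates to a descending step. A flat step translates either to a descending step or to a flat step with $x+z\preceq x'+z$. By induction, every $U_k$ is upward closed under $\preceq$.

If there were states $x_k\in U_k\setminus U_{k-1}$ for all $k$, Dickson's lemma and lemma 2.1 would give $k<l$ with $x_k\preceq x_l$. This would put $x_l$ in $U_k$, which is impossible. Hence $U_M=\Gamma$ for some $M$.

The *rank* $\rho(x)$ is the least $k$ with $x\in U_k$. Outside $\Gamma$ put $\rho=0$.

### 2.1.2 A Lyapunov function

Set $\kappa=\gamma/(M+1)$. For $\lambda>0$ define

$$V_{w,\lambda}(x):=e^{\lambda H(x)}\Big(1+\sum_{k=1}^{\rho(x)}e^{-\eta H(x)(a_k+k\kappa)}\Big).$$

For fixed $w$ and $\lambda$ we have $V_{w,\lambda}(x)\asymp e^{\lambda\langle w,x\rangle}$.

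**Lemma 2.2.** *There are $\alpha_w\in(0,1)$ and $c_w>0$ such that, for each $\lambda>0$,*
$$\Delta V_{w,\lambda}(x)\le-e^{\lambda\langle w,x\rangle-c_w\|x\|}$$
*for all but finitely many states in the cone $\langle w,x\rangle>\alpha_w\|x\|$.*

*Proof.* Put $T=e^{\eta H(x)}$, $s=s(x)$ and $\rho=\rho(x)$. In the cone,
$$\|x-H(x)w\|\le(\alpha_w^{-2}-1)^{1/2}H(x)+\beta.$$
By (1.2) we can choose $\alpha_w$, independently of $\lambda$, so that for large $x$ in the cone a step of order $a$ has probability between $T^{a-s-\kappa/3}$ and $T^{a-s+\kappa/3}$.

We list the contributions of the steps to the drift, for large $x$ and in units of $e^{\lambda H(x)}T^{-s}$.

- A step of negative order contributes at most $CT^{-\gamma+\kappa/3}$.
- Consider a flat step of order $a$ that raises the rank to $\rho'$. Its reverse enters $U_{k-1}$ from outside for each $k$ with $\rho<k\le\rho'$, so $a\le a_k$ for these $k$. It contributes at most $MT^{-(\rho+1)\kappa+\kappa/3}$.
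- The other flat steps contribute at most zero. If $\rho\ge1$, one of them has order $a_\rho$ and lowers the rank. It contributes at most $-T^{-\rho\kappa-\kappa/3}$.
- A descending step contributes at most $-\delta T^{-\kappa/3}$, because it lowers $H$ by at least $\gamma$ and the sum in $V_{w,\lambda}$ tends to zero. If $\rho=0$, there is such a step.

Since $(\rho+1)\kappa\le\gamma$, the total is at most
$$CT^{-\rho\kappa-2\kappa/3}-\delta T^{-\rho\kappa-\kappa/3}\le-T^{-\gamma}$$
for large $x$. As $s\le\beta$ and $\langle w,x\rangle\le H(x)\le2\|x\|$, we may take $c_w=2\eta(\beta+\gamma)$. □

*Proof of theorem 2.1.* The non-negative unit vectors form a compact set, which is covered by the open cones of lemma 2.2. So there are a finite set $W$ of directions and $\varepsilon>0$ with
$$\max_{w\in W}\langle w,x\rangle/\alpha_w\ge(1+\varepsilon)\|x\|\qquad\text{for all }x\ge0.$$
Choose $\lambda$ with $\lambda\varepsilon>\max_{w\in W}c_w$, and let $V=\sum_{w\in W}V_{w,\lambda/\alpha_w}$.

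Let $x$ be large. A term whose cone does not contain $x$ has drift at most $Ce^{\lambda\|x\|}$. All other terms have negative drift, and one of them has drift at most $-e^{(\lambda+\lambda\varepsilon-c_w)\|x\|}$. Foster's criterion applies. □

## 2.2 A finite tableau without full support

**Example 1.** There are two constraints and three inputs. The rival candidates never occur in the data.

| input | frequency | observed | rival | move |
|---|---|---|---|---|
| 1 | $48/209$ | $(0,0)$ | $(1,0)$ | $z_1=(1,0)$ |
| 2 | $144/209$ | $(0,0)$ | $(2,1)$ | $z_2=(2,1)$ |
| 3 | $17/209$ | $(3,1)$ | $(0,0)$ | $z_3=(-3,-1)$ |

At $\hat r=(\ln2,\ln2)$ each move is proposed with probability $16/209$. The moves sum to zero and span the plane. So $\hat r$ is the unique maximum entropy ranking, and the data are regular in Fischer's sense.

The constrained chain is irreducible. The increments $e_1=z_1$, $-e_1=z_2+z_3$, $e_2=z_2-2e_1$ and $-e_2=3z_1+z_3$ can be executed in the order written, whenever the endpoint is non-negative. ◊

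**Proposition 2.1.** *In example 1, run (1.1) with arbitrary deterministic gains $\eta_n\in(0,\eta]$. Put $Q(r)=r_1-3r_2$. If $Q(R_0)>3$, then*
$$\mathrm P\big(Q(R_n)\ge3\text{ for all }n\big)\ge1-e^{-(Q(R_0)-3)/\eta}.$$
*For every constant gain the chain is transient.*

*Proof.* The moves $z_1$ and $z_2$ are never cancelled and change $Q$ by $\eta_n$ and $-\eta_n$, respectively. The move $z_3$ does not change $Q$. If $Q(r)\ge3$, then $r_1\ge3$, and the probabilities $\pi_1,\pi_2$ of $z_1,z_2$ satisfy
$$\frac{\pi_2}{\pi_1}\le3\,\frac{1+e^{r_1}}{1+e^{2r_1}}\le6e^{-3}<e^{-1}.$$
With $a=\eta_n/\eta\le1$ it follows that
$$\pi_1(e^{-a}-1)+\pi_2(e^a-1)=(e^a-1)(\pi_2-e^{-a}\pi_1)\le0.$$
Thus $e^{-Q(R_n)/\eta}$ is a supermartingale until $Q$ falls below $3$, and optional stopping gives the bound. Every grid contains states with $Q>3$ and states with $Q<3$, so the irreducible chain is transient. □

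Since $Q(\hat r)<0$, neither a small nor a decreasing gain guarantees that this learner approaches its target.

## 2.3 Gibbs data and one infinite candidate set

**Example 2.** There are three constraints and three inputs.

| input | candidates |
|---|---|
| 1 | $(0,k,0)$, $k\in\mathbb N_0$ |
| 2 | $(0,2,0)$ and $(1,0,1)$ |
| 3 | $(0,0,0)$ and $(1,0,2)$ |

Write $x=(x_1,y,x_3)$. Besides epenthesis, the non-zero moves are $\pm J$ and $\pm D$, where $J=(1,-2,1)$ and $D=(-1,0,-2)$.

All moves are reversible and $y$ can be set at will. In the other two coordinates, $(1,2)-(1,1)$ and $2\cdot(1,1)-(1,2)$ produce the unit vectors. So the chain is irreducible. ◊

At the state $(q,0,0)$, both moves that would lower $x_1$ are cancelled. The move $-D$ has probability of order $e^{-\eta q}$. It is much more likely that a long epenthetic output first lifts $y$ to about $q/2$. Then $J,J,D$ meet no barrier, and their net effect on $x_1$ is an increase by one.

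**Theorem 2.2.** *In example 2, for all Gibbs data, every constant gain and every initial ranking,*
$$\liminf_{n\to\infty}\frac{R_{n,1}}{\ln n}\ge2\qquad\text{almost surely.}$$
*Almost surely the learner produces the candidate $(1,0,2)$ only finitely often, although it has positive frequency in the data.*

*Proof.* The quantity $Q=x_1-x_3$ increases by one under $D$, decreases by one under $-D$, and is otherwise constant. For $q\in\mathbb Z$ we apply lemma 1.2 with
$$\mathcal A=\{Q=q\},\qquad g=2\min\{x_1,x_3\},\qquad y^*=\lceil|q|/2\rceil+6.$$
The moves $\pm J$ preserve $y+g$, and on $\mathcal A$ we have $\langle x,J\rangle=|q|+g-2y$.

Suppose $y+g\ge y^*$. If $g\ge4$, then $D$ is enabled and has barrier zero. Otherwise $g\le2$ and $y\ge|q|/2+4$, so $J,J,D$ are successively enabled with barrier zero. In both cases the chain leaves $\mathcal A$ through $D$ within three steps with probability at least $\delta$. By (1.4) we can take $\varepsilon=\delta e^{-\eta|q|/2}$, and obtain
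$$\mathrm E_x\tau\le Ce^{\eta|q|/2}\qquad\text{for all }x\in\mathcal A.\tag{2.1}$$

The barrier of $-D$ is $x_1+2x_3\ge|q|$. Hence the probability of leaving through $-D$ is at most $Ce^{-\eta|q|}\,\mathrm E_x\tau\le Ce^{-\eta|q|/2}$.

For fixed $q$, the probability of leaving through $D$ is also bounded away from zero. Indeed, only finitely many states of $\mathcal A$ have $y+g<y^*$, and each allows a jump to $y=y^*$. Thus, from any state, all future changes of $Q$ are upward with probability at least
$$\prod_{q\in\mathbb Z}\max\{\delta,\,1-Ce^{-\eta|q|/2}\}>0.$$

By the strong Markov property, almost surely only finitely many changes are downward. After $k$ changes we therefore have $Q=k-O(1)$. By (2.1), the time of the $k$-th change has mean $O(e^{\eta k/2})$. By Markov's inequality and the Borel–Cantelli lemma, that time is at most $k^2e^{\eta k/2}$ for all large $k$. Since $R_{n,1}\ge\eta Q(X_n)$, the first assertion follows.

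The conditional probability of producing $(1,0,2)$ at step $n$ is at most $e^{-R_{n,1}}$, which is almost surely summable. The conditional Borel–Cantelli lemma gives the second assertion. □

## 2.4 Undecidability of convergence

A *program* is a list $v_1,\dots,v_m\in\mathbb Z^d$. From $\xi\in\mathbb N_0^d$ it passes to $\xi+v_j$, where $j$ is the first index with $\xi+v_j\ge0$. It halts if there is no such index. This is Conway's (1987) FRACTRAN, written in exponent vectors.

Let $\ell(\xi)\le\infty$ be the running time from $\xi$. The program is *conservative* if the entries of each $v_j$ sum to zero.

### 2.4.1 The tableau of a program

We use $N=d+7$ coordinates: the $d$ *registers* $\xi$, a *clock* $t$, the coordinate $y$, and five *places* $0,\dots,4$ with unit vectors $f_0,\dots,f_4$. A unit in a place is a *token*.

Let $u$ be the sum of the unit vectors of the registers and the clock. The *size* of a state is $S=\langle x,u\rangle=|\xi|+t$. Put
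$$K=\max\{1,\|v_1\|_\infty,\dots,\|v_m\|_\infty\},\qquad K'=K+m+1,$$
and fix an integer $L>K'$. The tableau has the following inputs.

(i) The epenthesis input.

(ii) The four pairs
$$\begin{aligned}J_1&=f_2-f_1+Lu-2Le_y,&\qquad D_1&=f_0-f_2-Lu-e_y,\\ J_2&=f_4-f_3+Lu-2Le_y,&D_2&=2f_0-f_4-Lu-e_y.\end{aligned}$$

(iii) For $j=0,\dots,m+1$, an input with the three candidates $0$, $-z_j$ and $2f_4-2f_2-B_j$. Here
$$z_0=f_0,\qquad z_j=v_j+e_t+f_1-f_0\quad(1\le j\le m),\qquad z_{m+1}=f_3-f_0,$$
$$B_0=Lu+e_y,\qquad B_j=(K+j)u\quad(1\le j\le m+1).$$

(iv) All pairs $2f_q-f_p-f_{p'}-h$, where $q\notin\{p,p'\}$ and $h$ is zero or a unit vector other than $e_y$ and $f_q$. The case $p=p'$ is included.

**Theorem 2.3.** *For this tableau, all Gibbs data, every constant gain and every grid, the chain is irreducible and the following hold.*

*(a) It is recurrent if and only if $\ell(\xi)<\infty$ for all $\xi$.*

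*(b) It is positive recurrent if the program is conservative, $\ell(\xi)\le A|\xi|+A'$ for constants $A,A'\ge0$ and all $\xi$, and $L\ge K'(1+(2K'+3)A)+1$.*

*(c) It is null recurrent if $\ell$ is finite and $\ell(\xi)/(1+|\xi|)^2$ is unbounded.*

We begin with two observations. First, the moves in (iv), and the non-zero moves in (iii) that involve the third candidate, require at least two tokens and leave at least two. Second, in states with at most two tokens we have $|\langle x,z_j\rangle|\le KS+2$. There, for $j\ge1$ and $i=1,2$,

$$\begin{gathered}b_{z_j}=(K+j)S+O(1),\qquad b_{-z_j}\ge S-O(1),\\ b_{\pm z_0}=LS+y+O(1),\qquad b_{-D_i}=LS+y+O(1).\end{gathered}\tag{2.2}$$

As all moves are reversible, irreducibility follows once every state is connected to $2f_0$. Set $y$ to zero and apply $z_0$ twice. Any surplus unit $h$ can now be removed by the move $2f_q-2f_0-h$ followed by $2f_0-2f_q$, where $q\in\{1,2\}$ and $f_q\ne h$.

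We distinguish three kinds of states.

- A state is *free* if it has at least two tokens.
- It is a *trap* if it has no token, or if it has a single token, in place 2 or 4, and some register or the clock is below $L$.
- All other states are *working* states. They have exactly one token.

In a trap, the only enabled non-zero move apart from epenthesis is $z_0$. So traps are entered only through $-z_0$, and on leaving a trap the chain is back where it was, except for the value of $y$.

By (2.2), a step enters a trap with probability at most $Ce^{-\eta(LS+y)}$. By lemma 1.2 with $g=0$ and $y^*=\infty$, the mean stay there is at most $C(y+e^{\eta LS})$. The product of these two bounds is at most $C$.

*From now on we delete the time spent in traps.* Each step of the resulting chain takes bounded mean time in the original one. Hence the two chains are transient, null recurrent or positive recurrent together. By (1.3), lemma 1.1 remains valid with a larger constant.

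### 2.4.2 Free phases and working phases

The chain alternates between free and working phases. A free phase resets the state, in the following sense. Put $\Phi(x)=e^{\eta(L-1)S}+\|x\|^2$.

**Lemma 2.3.** *From a free state $x$, a working state is reached in mean time at most $C(1+\|x\|^2)$. The first working state $Y$ satisfies $\mathrm E_x\Phi(Y)\le C_0$, with $C_0$ independent of $x$.*

*Proof.* In a free state with $\|x\|_\infty\ge3$ there is an enabled move $z$ of probability at least $\delta$ with $\langle x,z\rangle\le-\|x\|_\infty$:

- If the largest coordinate is $y$, take $-e_y$.
- If it is a place $p$, take $2f_q-3f_p$ with $q\ne p$.
- If it is a register or the clock, with unit vector $h$, take $2f_q-f_p-f_{p'}-h$. Here $p=p'$ is a fullest place if that place holds at least two tokens. Otherwise $p,p'$ are two occupied places.

By lemma 1.1, the drift of $\|x\|^2$ is at most $-1$ in all but finitely many free states. By irreducibility, the mean number of visits to the exceptional states during a free phase is bounded. So (1.3) gives the first assertion.

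It follows that a free phase, wherever it starts, visits a given free state $x'$ at most $C(1+\|x'\|^2)$ times on average. The phase can end only through $-z_0$ or $-D_2$, from a state with exactly two tokens. By (2.2),
$$\mathrm E_x\Phi(Y)\le C\sum_{x'}(1+\|x'\|^2)\,e^{-\eta(LS'+y')}\,\Phi(x').$$
The sum is over the states $x'$ with two tokens, and $S',y'$ refer to $x'$. It converges. □

Call a working state a *rest state* if its token is in place 0. The other working states are partitioned into *valves*. The first valve with base $\zeta\in\mathbb N_0^{d+1}$ consists of

- the states with the token in place 1 and $(\xi,t)=\zeta$, and
- the states with the token in place 2 and $(\xi,t)=\zeta+Lu$.

The second valve with base $\zeta$ is defined in the same way with places 3 and 4.

**Lemma 2.4.** *From any state of the $i$-th valve with base $\zeta$, the mean exit time is at most $Ce^{\eta|\zeta|/2}$. The exit is through $D_i$ with probability at least $\max\{\delta,1-Ce^{-\eta|\zeta|/2}\}$.*

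*Proof.* Apart from epenthesis, the only non-zero moves inside the valve are $\pm J_i$. Put $g=0$ in places 1 and 3 and $g=2L$ in places 2 and 4. Let $y^*=\lceil|\zeta|/2\rceil+2L+1$.

If $y+g\ge y^*$, then either $D_i$, or $J_i$ followed by $D_i$, is enabled with barriers zero. Lemma 1.2 and (1.4) give the bound on the exit time.

The other exits are moves $-z_j$ with $j\ge1$, and $z_0$. By (2.2) they have probability at most $Ce^{-\eta|\zeta|}$ per step, hence at most $Ce^{-\eta|\zeta|/2}$ in total. For each of the finitely many small bases, a positive lower bound for exit through $D_i$ follows as in the proof of theorem 2.2. □

A *round* starts in a rest state. It ends when the chain, having left the rest states, is next in a rest state or a free state.

Let $j\in\{1,\dots,m+1\}$ be the least index for which $z_j$ is enabled at the start. The round is *correct* if it leaves the rest states through $z_j$ and then leaves the valve through $D_1$ or $D_2$. If $j\le m$, a correct round performs one step of the program and raises $t$ by one. If $j=m+1$, the program has halted, and a correct round ends in a free state.

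While the chain rests, $z_j$ has probability $\asymp e^{-\eta(K+j)S}$ per step, whatever the value of $y$. The competing exits are $z_{j'}$ with $j'>j$, $-D_1$ and $z_0$. Together they have probability at most $Ce^{-\eta(K+j+1)S}$ per step. The base of the valve entered has size $S+O(1)$. With lemma 2.4 we get

$$\mathrm P(\text{the round is correct})\ge\max\{\delta,1-Ce^{-\eta S/2}\},\tag{2.3}$$
$$\delta e^{\eta S}\le\mathrm E(\text{duration of the round})\le Ce^{\eta K'S}.\tag{2.4}$$

Any round that ends at rest changes $(\xi,t)$ by $0$, $(v_j,1)$, $-(v_{j'},1)$ or $(v_j-v_{j'},0)$ for some $j,j'\le m$. So it raises $t$ by at most one. For a conservative program it preserves $|\xi|$.

Divide the rounds of a working phase into *stretches* by cutting after each incorrect round. We have $S\ge t$, and $t$ increases by one from each round of a stretch to the next. So (2.3) yields $\delta_0>0$ such that a stretch starting with clock $t$ satisfies

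$$\mathrm P(\text{the stretch contains an incorrect round})\le\min\{1-\delta_0,\;Ce^{-\eta t/2}\}.\tag{2.5}$$

### 2.4.3 Recurrence and running time

*Proof of theorem 2.3.* (a) Suppose $\ell(\xi)=\infty$, and start in a rest state with registers $\xi$. By (2.5), with probability at least $\delta_0$ no free state is ever reached. The chain is transient.

Suppose instead that $\ell$ is finite. Then every stretch ends, and by (2.5) a working phase almost surely has finitely many stretches. So there are infinitely many free phases. By lemma 2.3, each of them ends in the finite set
$$F=\{x\text{ working}\mid\Phi(x)\le2C_0\}$$
with conditional probability at least $1/2$. The chain is recurrent.

(b) Start in a rest state with $|\xi|=n$ and clock $t_0$. Put $\Lambda=An+A'+1$ and $\lambda=\eta K'$. Each stretch of this working phase has at most $\Lambda$ rounds. Let $t_k$ be the clock at the start of stretch $k=0,1,\dots$, so that $t_{k+1}\le t_k+\Lambda$. Put
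$$\mu_k=\mathrm E\big[e^{\lambda t_k};\text{ stretch }k\text{ exists}\big].$$

By (2.5) there is a threshold $t^*=2K'\Lambda+C$ such that a stretch starting with clock at least $t^*$ has a successor with probability at most $\frac12e^{-\lambda\Lambda}$. Distinguishing the cases $t_k\ge t^*$ and $t_k<t^*$, we find
$$\mu_{k+1}\le\tfrac12\mu_k+(1-\delta_0)^ke^{\lambda(t^*+\Lambda)}.$$
Hence $\sum_k\mu_k\le Ce^{\lambda(t_0+t^*+\Lambda)}$. By (2.4), with $S=n+t_0$, the mean duration of the working phase is at most
$$C\Lambda e^{\lambda(n+\Lambda)}\sum_k\mu_k\le Ce^{\lambda(S+(2K'+3)\Lambda)}\le Ce^{\eta(L-1)S}.$$
By lemma 2.4, the last bound also holds for a working phase that starts in a valve.

A working phase starting at $x$ thus has mean duration at most $C\Phi(x)$. By lemma 1.1 and (1.3), the squared norm at its end has mean at most $C\Phi(x)$. By lemma 2.3, the working phase and the following free phase together have mean duration at most $C\Phi(x)$.

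Let $Y_0=x,Y_1,Y_2,\dots$ be the initial states of successive working phases, and let $\sigma=\min\{k\ge1\mid Y_k\in F\}$. Then
$$\mathrm E\sum_{k<\sigma}\Phi(Y_k)\le\Phi(x)+C_0\sum_{k\ge1}\mathrm P(\sigma>k-1)\le\Phi(x)+2C_0.$$
So $F$ has finite mean return times.

(c) From $2f_0$, the rest state with registers $\xi$ and $t=y=0$ can be reached in $2|\xi|+1$ moves without returning to $2f_0$. Add the units one at a time by moves of type (iv), and then apply $-z_0$. By (1.2), this path has probability at least $e^{-C(1+|\xi|)^2}$.

With probability at least $\delta_0$ the next $\ell(\xi)$ rounds are correct. By (2.4), the round after them has mean duration at least $\delta e^{\eta\ell(\xi)}$. The mean return time to $2f_0$ is therefore at least
$$\sup_\xi\ \delta\exp\big(\eta\ell(\xi)-C(1+|\xi|)^2\big)=\infty.$$
Recurrence follows from (a). □

To obtain a decision problem, fix a rational gain, equal input frequencies and $r^*=\theta=(1,\dots,1)$.

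**Theorem 2.4.** *The set of tableaux whose chain is irreducible and recurrent is $\Pi^0_2$-complete. The set of tableaux whose chain is irreducible and positive recurrent is $\Sigma^0_2$-complete, even for a certain fixed number of constraints and inputs.*

*Both reductions use one epenthesis input and otherwise at most three candidates per input. They are valid for all Gibbs data, constant gains and grids at once.*

*Proof.* Irreducibility amounts to the existence of paths from $0$ to the unit vectors, which is a $\Sigma^0_1$ condition. Let $\tau$ be the return time to $0$. The transition probabilities are computable and sum to one, so the numbers $\mathrm P_0(\tau>n)$ are uniformly computable.

Recurrence says that for every $k$ there is $n$ with $\mathrm P_0(\tau>n)<1/k$. Positive recurrence says that for some $k$, $\mathrm E_0\min\{\tau,n\}\le k$ for all $n$. This gives the upper bounds.

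Whether a FRACTRAN program halts from every initial value is $\Pi^0_2$-complete (Endrullis et al., 2009: theorem 2.2). So theorem 2.3(a) gives the first lower bound. For the second, apply parts (b) and (c) to the programs of lemma A.1, with $L=K'(1+(2K'+3)A)+1$. This choice does not depend on $A'$, so the tableau is computable from the program. □

# Chapter 3. Interpretation of the results

Section 3.1 identifies the cause of the failures on Gibbs data. Section 3.2 states what remains open.

## 3.1 Cancellation and truncation

By theorem 2.4, neither the convergent tableaux nor the non-convergent ones can be effectively enumerated. In particular, for any sound and effectively axiomatized theory, there is a tableau on which the constrained algorithm converges although the theory cannot prove it.

The infinite candidate set is not by itself responsible. The failures depend on one small weight being able to veto the change of all the others. Suppose that we instead truncate each coordinate separately, as Magri (2015) does for the perceptron. In grid coordinates the rule is $X_{n+1}=(X_n+Z_n)^+$, and the usual argument for projected gradient methods applies.

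**Proposition 3.1.** *Consider Gibbs data on a tableau whose constrained chain is irreducible. Then the truncated algorithm converges for every constant gain.*

*Proof.* Every enabled move is also a transition of the truncated chain, which is therefore irreducible and aperiodic. Since $\|(x+z)^+\|\le\|x+z\|$, the proof of lemma 1.1 bounds the drift of $\|x\|^2$ by $C-2\,\mathrm E_x\langle x,Z_0\rangle^-$.

For each finite candidate set, with probability at least $\delta$ the observed candidate maximizes $\langle x,.\rangle$ and the produced one minimizes it. The move $-e_y$ is also proposed with probability at least $\delta$. Hence
$$\mathrm E_x\langle x,Z_0\rangle^-\ge\delta\Big(|y|+\sum_{i:\,O_i\text{ finite}}\ \max_{o,o'\in O_i}\langle x,o-o'\rangle\Big),$$
where $|y|$ is omitted if there is no epenthesis input. The moves span $\mathbb R^N$, so the bracket is a norm of $x$. Foster's criterion applies. □

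Thus truncation restores convergence in example 2 and on every tableau of section 2.4.1.

## 3.2 Possible extensions and conclusions

Nothing above contradicts Fischer's results on the unconstrained algorithm. For the constrained one, his expectation of convergence to equilibrium is correct for irreducible chains on finite tableaux with fully supported data. It fails when either finiteness or full support is removed. Once a single epenthesis input is admitted, no decidable criterion can replace it.

Several questions remain. Theorem 2.1 does not locate the stationary distribution. Theorems 2.2 to 2.4 concern a constant gain and an unbounded time horizon, and for small gain the behaviour they describe may appear only after a very long time. We have not decided whether a decreasing gain makes the constrained algorithm consistent on Gibbs data. Finally, the fixed number of constraints in theorem 2.4 comes from a universal counter machine, and we have not tried to minimize it.

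# Appendix A. Conservative programs with linear or cubic running time

Let $W_1,W_2,\dots$ be a standard enumeration of the recursively enumerable sets. The set of indices $\nu$ with $W_\nu$ finite is $\Sigma^0_2$-complete (Soare, 1987: ch. IV).

**Lemma A.1.** *There are integers $d,m,A$ and a computable sequence of conservative programs, each consisting of $m$ vectors in $\mathbb Z^d$, whose running times $\ell_\nu$ are finite everywhere and have the following properties.*

*(i) If $W_\nu$ is finite, then $\ell_\nu(\xi)\le A|\xi|+A'_\nu$ for some $A'_\nu$ and all $\xi$.*

*(ii) If $W_\nu$ is infinite, then $\ell_\nu(\xi)/(1+|\xi|)^2$ is unbounded.*

*Proof.* By universality, there is a counter machine $\mathcal U$ with a marked instruction that behaves as follows. Started with $\nu$ in its first counter and the other counters empty, it runs forever and executes the marked instruction once for each element of $W_\nu$.

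We describe a machine that moves pebbles between boxes. An instruction $q$ either halts or has the form: if box $p$ holds at least $k$ pebbles, move $k$ of them to box $p'\ne p$ and go to $q'$, otherwise go to $q''$. By duplicating instructions we arrange that $q',q''\ne q$.

A *heap* consists of three boxes, for red, green and blue pebbles. There is one heap for each counter of $\mathcal U$, and there are two further heaps, the stock and the dump. The machine repeats the following pass, in which colours change only at stage 4.

1. Move all pebbles to the stock.
2. Move $\nu$ pebbles of one colour to the first counter. Halt if this is impossible.
3. Simulate $\mathcal U$ from its initial instruction. Each simulated step takes one pebble from the stock, which is used for an increment or else dumped. Pebbles removed by decrements are dumped too. When the stock is empty, halt unless the current instruction of $\mathcal U$ is the marked one.
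4. Move all pebbles to the stock. If there is a green pebble, paint one green pebble blue. Otherwise, if there is a red pebble, paint one red pebble and all blue ones green. Otherwise halt.

The numbers of boxes and instructions do not depend on $\nu$. From any configuration with $n$ pebbles, the machine halts or begins a new pass within $A_0(n+1)$ steps, where $A_0$ is independent of $\nu$. Each complete pass lowers the pair (number of red pebbles, number of green pebbles) lexicographically. So the machine always halts.

Call $n\ge\nu$ *good* if $\mathcal U$, started on $\nu$, is at the marked instruction after $n-\nu$ steps. If $n$ is not good, the machine halts within $2A_0(n+1)$ steps. If $W_\nu$ is finite, only finitely many configurations have a good number of pebbles.

If $W_\nu$ is infinite, there are arbitrarily large good $n\ge3\nu$. For these, stage 2 always succeeds. Started at stage 1 with $n$ red pebbles, the machine makes at least $1+2+\dots+n$ passes. Each takes at least $n-\nu$ steps, so the running time is at least $n^3/3$.

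It remains to translate the machine into a program. Use one register for each box, one for each instruction, and a waste register $\omega$. List first the vectors $2e_\omega-e_q-e_{\tilde q}$ for all instructions $q,\tilde q$, including $q=\tilde q$. Then, for each non-halting instruction $q$, list
$$e_{q'}-e_q+k(e_{p'}-e_p)\qquad\text{followed by}\qquad e_{q''}-e_q.$$

This program is conservative. From any $\xi$, the first group of vectors leaves at most one unit in the instruction registers after at most $|\xi|/2$ steps. If no unit is left, the program halts. Otherwise it follows the machine step by step. The assertions hold with $A=2A_0+1$. □
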